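\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\title{The limits of enrichment by uniform filtering of $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform filter of Jiang and Morgenthaler visits a list of centers and lets each of them delete the nearest remaining $p$-value. Its purpose is to raise the share of true alternatives among the survivors. We ask how large this share can be made when the number, the positions and the order of the centers are all free. Suppose that a fraction $\varepsilon$ of $m$ tests are alternatives and that their $p$-values form a narrow cluster. For a known location there is an exact optimality result: among all filters with a given number of survivors, trimming the two ends of the sample leaves the largest expected number in the cluster. For a uniformly distributed location, the best share is of order $\min(1,\varepsilon+m\varepsilon^2)$, and equally spaced centers attain this order. In the Cauchy mixture with $\varepsilon=m^{-\gamma}$ and shift $m^r$, the best share jumps from zero to one at $r=\max(\gamma/2,\,2\gamma-1)$. The original filter reaches this boundary when run from left to right. Run from right to left, it fails for every shift as soon as $\gamma>1/2$.
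\end{abstract}

\textbf{keywords}: filtering of $p$-values, enrichment, greedy matching, monotone statistics, sparse mixtures, Cauchy distribution.

\section{Introduction}

When many hypotheses are tested and few are false, it is useful to discard most of the null $p$-values before looking at the rest. We work in the two group model, in which $P_1,\ldots,P_m$ are independent with density
\begin{equation}\label{model}
\tilde f_P(t)=1-\varepsilon+\varepsilon f_P(t),\qquad 0<t<1 .
\end{equation}
Each $p$-value is an alternative with probability $\varepsilon$, and then has density $f_P$. We write $F_P$ and $\tilde F_P$ for the distribution functions and $s=m\varepsilon$ for the expected number of alternatives.

With long-tailed test statistics the alternatives cluster away from zero. For a standard Cauchy statistic that is shifted by $\mu$ under the alternative,
\begin{equation}\label{cauchy}
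f_P(t)=\frac{1+x^2}{1+(x-\mu)^2},\qquad x=\cot(\pi t),
\end{equation}
and for large $\mu$ the cluster lies near $1/(\pi\mu)$.

To expose such clusters, \cite{JM} introduced the \emph{fixed-length filter}. Given $\xi$, it uses the $m_\xi=\lceil(1-\xi)m\rceil$ centers $c_j=(2j-1)/(2m_\xi)$. In increasing order, each center deletes the nearest $p$-value that is still present. For the Cauchy mixture with $\varepsilon=m^{-\gamma}$ and $\mu=m^r$, these authors give the condition $r>1-\gamma/2$ for few alternatives to be deleted. With $\xi$ fixed, however, the alternatives make up at most a fraction $\varepsilon/\xi\to0$ of the output. They therefore recommend small values of $\xi$, on the basis of an approximate formula. They also suggest that the direction of the filter matters little.

This raises a design question. If the centers may be placed anywhere and visited in any order, how pure can the output be made? As far as we know, this has not been studied, even for equally spaced centers.

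Our upper bounds rest on the observation that every survivor is a monotone function of the sample. Section 2 uses it to find the optimal filter for a known interval, and to show that for a cluster at a random location no filter multiplies the share of alternatives by more than a constant times $1+s$. Section 3 describes the survivors of the fixed-length filter, shows that it attains this order, and derives the boundary for the Cauchy mixture. Related work is discussed in Section 4.

\section{Filtering with arbitrary centers}

\subsection{Filters and their purity}

\begin{definition}
A filter $\mathcal T$ with $k\ge1$ survivors is a sequence of centers $c_1,\ldots,c_{m-k}\in[0,1]$, chosen before the data are seen. In turn, each center deletes the nearest remaining $p$-value, taking the smaller one in case of a tie. The survivors are denoted by $S_1\le\dots\le S_k$. The purity $\Pi(\mathcal T)$ is the expected fraction of true alternatives among them.
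\end{definition}

The centers may be repeated and may depend on $m$, $\varepsilon$ and whatever is known about $f_P$. By conditioning, our upper bounds also cover random centers that are independent of the data. Since a filter sees only the $p$-values,
\begin{equation}\label{posterior}
\Pi(\mathcal T)=\frac1k\sum_{i=1}^k\E\,\frac{\varepsilon f_P(S_i)}{1-\varepsilon+\varepsilon f_P(S_i)}\,.
\end{equation}

\begin{prop}[Monotonicity and stability]\label{mono}
Every filter has the following properties.
\begin{enumerate}
\item Each $S_i$ is a nondecreasing function of each $p$-value.
\item If one $p$-value is replaced by another value, at most one survivor is replaced.
\end{enumerate}
\end{prop}

\begin{proof}
It suffices to treat a single center $c$. Sorting preserves the coordinatewise order, so consider a sorted list $p_1\le\dots\le p_l$. From
$$(p_{i+1}-c)^2-(p_i-c)^2=(p_{i+1}-p_i)(p_i+p_{i+1}-2c)$$
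we see that the deleted value has index $j(p)=1+\#\{i<l: p_i+p_{i+1}<2c\}$. If $p\le q$ coordinatewise, then $j(p)\ge j(q)$. The $i$-th remaining values therefore satisfy
$$p_{i+\mathbf 1\{i\ge j(p)\}}\le p_{i+\mathbf 1\{i\ge j(q)\}}\le q_{i+\mathbf 1\{i\ge j(q)\}}\,.$$

For the second property, write the two multisets as $A\cup\{x\}$ and $A\cup\{y\}$, and let $z$ be the element that $c$ would delete from $A$. Each list loses either $z$ or its extra element. The results are $A$ or $(A\setminus\{z\})\cup\{x\}$ for the first list, and $A$ or $(A\setminus\{z\})\cup\{y\}$ for the second. In all four cases they differ in at most one element.
\end{proof}

\subsection{Clusters at a known location}

Suppose we know that the alternatives lie in an interval $I$. It is tempting to spread the centers over the complement of $I$, where the nulls are. A cruder choice is \emph{trimming}: $j$ centers at $0$ and $m-k-j$ centers at $1$ leave the order statistics $P_{(j+1)},\ldots,P_{(j+k)}$. The cruder choice turns out to be optimal.

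\begin{theorem}[Optimality of trimming]\label{trim}
Let the $p$-values be i.i.d.\ with any continuous distribution function $F$, let $I=[a,b]$, and put $\pi_j=\P(P_{(j)}\in I)$. For all $1\le k\le m$,
\begin{equation}\label{exact}
\max_{\mathcal T}\ \E\,\#\{i: S_i\in I\}=\max_{0\le j\le m-k}\,(\pi_{j+1}+\dots+\pi_{j+k}),
\end{equation}
where $\mathcal T$ ranges over the filters with $k$ survivors. In particular, if $\alpha=F(a)\in(0,1)$ and $\beta=F(b)$, every filter satisfies
\begin{equation}\label{pinsker}
\frac1k\,\E\,\#\{i: S_i\in I\}\le\max_j\pi_j\le(\beta-\alpha)\sqrt{\frac{m}{2\alpha(1-\alpha)}}\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $N(t)=\#\{i:P_i\le t\}$. If $\alpha=0$, at most $\min(k,N(b))$ survivors lie in $I$, and keeping the $k$ smallest values achieves this. The case $\beta=1$ is symmetric. Assume from now on that $0<\alpha\le\beta<1$.

Call a draw from $F$ conditioned on $[0,a)$ a left draw, and a draw conditioned on $(b,1]$ a right draw. Fix a filter. Let $h(l)$ be the expected number of survivors to the left of $I$ when the input consists of $l$ left draws and $m-l$ right draws, all independent. Then $h(0)=0$ and $h(m)=k$. Replacing one right draw by a left draw and using both parts of Proposition \ref{mono} gives
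$$0\le \delta_l:=h(l)-h(l-1)\le 1 .$$

Now take the actual sample and replace every value in $I$ by a fresh left draw. This cannot decrease the number of survivors in $[0,b]$. Given $N(b)=l$, the new sample consists of $l$ independent left draws and $m-l$ independent right draws. Hence
$$\E\,\#\{i:S_i\le b\}\le\E\, h(N(b)).$$
Replacing the values in $I$ by right draws gives, in the same way, $\E\,\#\{i:S_i<a\}\ge\E\, h(N(a))$. Therefore
$$\E\,\#\{i:S_i\in I\}\le\sum_{j=1}^m\delta_j\,\P\big(N(a)<j\le N(b)\big)=\sum_{j=1}^m\delta_j\pi_j .$$
The weights $\delta_j$ lie in $[0,1]$ and add up to $k$, so the last sum is at most the sum of the $k$ largest $\pi_j$.

The difference $\pi_{j+1}-\pi_j=\P(N(a)=j)-\P(N(b)=j)$ changes sign at most once, from positive to negative, because the binomial family has a monotone likelihood ratio. The $k$ largest $\pi_j$ can thus be taken to be consecutive, and trimming attains their sum. This proves (\ref{exact}).

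Finally, $\pi_j=\P(N(b)\ge j)-\P(N(a)\ge j)$ is at most the total variation distance between $\mathrm{Bin}(m,\beta)$ and $\mathrm{Bin}(m,\alpha)$. Their Kullback--Leibler divergence is at most $m(\beta-\alpha)^2/(\alpha(1-\alpha))$, and Pinsker's inequality gives (\ref{pinsker}).
\end{proof}

In asymptotic statements all parameters may depend on $m$.

\begin{definition}
The alternatives form a tight cluster at $\theta$ if $\varepsilon\to0$, $s\to\infty$, and there are intervals $I=[\theta,\theta']$ with
$$|I|=o(\varepsilon),\qquad F_P(I)\to1,\qquad \sup_{t\notin I}\varepsilon f_P(t)\to0 .$$
\end{definition}

A tight cluster is easy to separate from the nulls. The interval $I$ contains all but $o_P(s)$ of the alternatives and only $o_P(s)$ nulls. A filter may nevertheless be unable to isolate it.

\begin{corollary}\label{known}
Consider a tight cluster at $\theta$ with $m\theta(1-\theta)\to\infty$ and
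$$\frac{s}{\sqrt{m\theta(1-\theta)}}\longrightarrow\tau\in[0,\infty).$$
Then $\sup_{\mathcal T}\Pi(\mathcal T)\to2\Phi(\tau/2)-1$, where the supremum is over all filters with any number of survivors and $\Phi$ is the standard normal distribution function.
\end{corollary}

\begin{proof}
The assumptions imply $\varepsilon=o(\theta(1-\theta))$. With $F=\tilde F_P$ we thus have $\alpha(1-\alpha)\sim\theta(1-\theta)$ and $\beta-\alpha\sim\varepsilon$. The normal approximation to the two binomial distribution functions gives $\max_j\pi_j\to2\Phi(\tau/2)-1$. Survivors outside $I$ contribute $o(1)$ to (\ref{posterior}), so the upper bound follows from (\ref{pinsker}).

For the lower bound, keep only $P_{(j)}$ for a maximizing $j$. The probability that it is a null and lies in $I$ equals
$$m(1-\varepsilon)\int_I\P\big(\mathrm{Bin}(m-1,\tilde F_P(t))=j-1\big)\,dt=O\left(\frac{m|I|}{\sqrt{m\theta(1-\theta)}}\right)=o(1).$$
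\end{proof}

\subsection{Clusters at an unknown location}

In practice one filter has to serve all locations. For a cluster at a fixed interior point, (\ref{pinsker}) bounds the purity by a multiple of $s/\sqrt m$. The next theorem shows that, on average over the location, only the square of this quantity is available.

Fix a density on $[0,v]$, where $0<v<1$. For $0\le\theta\le1-v$, let $\Pi_\theta(\mathcal T)$ be the purity when $f_P$ is this density shifted by $\theta$.

\begin{theorem}[Maximal enrichment]\label{unknown}
For all $m$, $\varepsilon$ and $v$, and for every filter,
$$\int_0^{1-v}\Pi_\theta(\mathcal T)\,d\theta\le 82\,\max\left(2v,\ \varepsilon,\ m\varepsilon^2\right).$$
\end{theorem}

The proof needs two propositions. Both hold for any real statistic $S$ that is nondecreasing in each $p$-value. Let $\P_\theta^{w,\varepsilon}$ be the law of the sample (\ref{model}) when $f_P$ is uniform on $[\theta,\theta+w]$, and put
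$$A(w,\varepsilon)=\int_0^{1-w}\P_\theta^{w,\varepsilon}(\theta-w\le S\le\theta+2w)\,d\theta .$$

\begin{prop}[Widening a cluster]\label{widen}
Let $0<2v\le w<1$, and let $\P_\theta$ be the law of the sample when $f_P$ is a fixed density on $[0,v]$ shifted by $\theta$. Then
$$\int_0^{1-v}\P_\theta(\theta-v\le S\le\theta+2v)\,d\theta\le A(w,\varepsilon)+4w .$$
\end{prop}

\begin{prop}[Weak clusters]\label{weak}
If $\max(\varepsilon,m\varepsilon^2)\le w<1$, then $A(w,\varepsilon)\le78\,w$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{widen}]
We may assume $w<1/4$. Define
$$U(y)=\P_y^{w,\varepsilon}(S\le y+2w),\qquad L(y)=\P_y^{w,\varepsilon}(S<y-w),$$
so that $A(w,\varepsilon)=\int_0^{1-w}(U-L)$. Let $w\le\theta\le1-w-v$.

Redrawing the alternatives uniformly on $[\theta-w,\theta]$ cannot increase $S$. Redrawing them uniformly on $[\theta+v,\theta+v+w]$ cannot decrease it. Since $2v\le w$,
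$$\P_\theta(S\le\theta+2v)\le U(\theta-w),\qquad \P_\theta(S<\theta-v)\ge L(\theta+v).$$
These values of $\theta$ therefore contribute at most
$$\int_0^{1-2w-v}U-\int_{w+v}^{1-w}L\le A(w,\varepsilon)+w+v .$$
The remaining values of $\theta$ have total length $2w$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{weak}]
The claim is trivial for $w\ge1/78$. By induction over scales, it suffices to prove it for a width $w<1/78$, assuming that it holds at width $9w$ for every admissible fraction of alternatives.

Under $\P_\theta^{w,\varepsilon}$ one $p$-value has density $g=1-\varepsilon+(\varepsilon/w)\mathbf 1_{[\theta,\theta+w]}$. Put
$$z=\int_0^1g^2=1-\varepsilon^2+\varepsilon^2/w .$$
Then $z\ge1$ and $z^m\le e$. The density $g^2/z$ has the same form as $g$, with $\varepsilon$ replaced by
$$\varepsilon'=\frac{2\varepsilon(1-\varepsilon)+\varepsilon^2/w}{z}\le3\varepsilon .$$
Let $\P_0$ be the law of a uniform sample. By the Cauchy--Schwarz inequality, every event $E$ satisfies
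$$\P_\theta^{w,\varepsilon}(E)\le\left\{z^m\,\P_0(E)\,\P_\theta^{w,\varepsilon'}(E)\right\}^{1/2}.$$
Take $E=E_\theta=\{\theta-w\le S\le\theta+2w\}$ and note that $\int\P_0(E_\theta)\,d\theta\le3w$ by Fubini's theorem. Integrating over $\theta$ and applying Cauchy--Schwarz again gives
$$A(w,\varepsilon)^2\le3e\,w\,A(w,\varepsilon').$$

Now $\max(\varepsilon',m\varepsilon'^2)\le9w$. Proposition \ref{widen}, with widths $w$ and $9w$, and the induction hypothesis yield
$$A(w,\varepsilon')\le A(9w,\varepsilon')+36w\le82\cdot9w .$$
Hence $A(w,\varepsilon)^2\le27e\cdot82\,w^2<6019\,w^2<(78w)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}]
Let $w=\max(2v,\varepsilon,m\varepsilon^2)$, which we may assume to be less than one. Every alternative lies in $[\theta,\theta+v]$, so
$$\Pi_\theta(\mathcal T)\le\frac1k\sum_{i=1}^k\P_\theta(\theta\le S_i\le\theta+v).$$
Each $S_i$ is monotone by Proposition \ref{mono}. By Propositions \ref{widen} and \ref{weak}, each probability has integral at most $82w$.
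\end{proof}

\section{The fixed-length filter for small $\xi$}

We return to the centers $c_j=(2j-1)/(2m_\xi)$, where $1/m\le\xi\le1$. There are $k=\lfloor\xi m\rfloor$ survivors. We call the filter \emph{forward} if the centers are visited in increasing order, and \emph{backward} if they are visited in decreasing order.

\subsection{Location of the survivors}

Let $N(t)$, $C(t)$ and $K(t)$ count the $p$-values, the centers and the survivors in $[0,t]$, and let $N(u,b)$ count the $p$-values in the open interval $(u,b)$. Note that $|C(t)-m_\xi t|\le1/2$. Define
$$D(t)=N(t)-C(t),\qquad \Delta(u)=1+\sup_{u\le b\le1}\left\{\frac{m(b-u)}2-N(u,b)\right\}.$$
Although each center looks in both directions, the forward filter essentially keeps the first $k$ record points of the excess $D$.

\begin{prop}[Record formula]\label{record}
For the forward filter, any distinct $p$-values in $(0,1)$, and every $t$,
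\begin{equation}\label{sandwich}
\min\Big(k,\ \sup_{u\le t}\{D(u)-\Delta(u)\}\Big)\le K(t)\le\min\Big(k,\ \max_{u\le t}D(u)\Big).
\end{equation}
In model (\ref{model}) with $\varepsilon\le1/3$, every interval $J\subset[0,1]$ and every $y\ge0$ satisfy
\begin{equation}\label{tail}
\P\Big(\sup_{u\in J}\Delta(u)>y+2\Big)\le50\,(2+m|J|)\,e^{-y/4}.
\end{equation}
\end{prop}

\begin{proof}
For the upper bound we may assume $K(t)>0$, since $D(0)=0$. Let $u$ be the largest survivor in $[0,t]$. It was present at every step, so each center in $[0,u]$ deleted a $p$-value in $[0,u]$. Hence $K(t)=K(u)\le D(u)$.

For the lower bound it suffices to show that $K(u)<k$ implies $K(u)\ge D(u)-\Delta(u)$. Let $n_+$ be the number of centers in $[0,u]$ that delete a value in $(u,1]$, and let $n_-$ be the number of centers in $(u,1]$ that delete a value in $[0,u]$. Then
$$K(u)=D(u)+n_+-n_- .$$
If $n_-=0$, we are done. Otherwise let $c$ be the last center counted by $n_-$, and put $b=2c-u$. When $c$ is visited, no $p$-value remains in $(u,b)$. Since some survivor exceeds $u$, we have $b\le1$. All $p$-values in $(u,b)$ were deleted by centers smaller than $c$, and so
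$$N(u,b)\le n_++\{C(c)-C(u)-n_-\}\le n_+-n_-+\frac{m(b-u)}2+1 .$$
Thus $n_--n_+\le\Delta(u)$, which proves (\ref{sandwich}).

Suppose that $\Delta(u)>y+2$. Rounding the endpoints inwards to multiples of $1/m$, we find an interval of length $l/m$, $l\ge1$, that contains fewer than $l/2-y$ of the $p$-values. Its count is binomial with mean at least $2l/3$. Chernoff's inequality bounds the probability of this by
$$\exp\left\{\tfrac14(l/2-y)-\tfrac23\,l\,(1-e^{-1/4})\right\}\le e^{-y/4-l/50}.$$
Summing over $l$ and over the at most $2+m|J|$ left endpoints gives (\ref{tail}).
\end{proof}

We use three standard facts about the uniform empirical process \citep{SW}. Let $G(t)$ be the number of points in $[0,t]$ among $m$ independent uniform variables, minus $mt$.
\begin{enumerate}
\item[(E1)] $G/\sqrt m$ converges in law to a Brownian bridge $B$.
\item[(E2)] $\E\sup_{t\le T}G(t)^2\le C_0\,mT$ for an absolute constant $C_0$.
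\item[(E3)] If $n\to\infty$ and $n/m\to0$, then $y\mapsto G(ny/m)/\sqrt n$ converges in law on bounded intervals to a Brownian motion $W$.
\end{enumerate}

\begin{corollary}[Survivors gather at the starting point]\label{pile}
If $s=o(\sqrt m)$ and $k=o(\sqrt m)$, then $S_k\to0$ in probability for the forward filter, and $S_1\to1$ in probability for the backward filter. This holds for any $f_P$, and also when $\varepsilon=0$.
\end{corollary}

\begin{proof}
We have $D=N-m\tilde F_P+O(s+k+1)$ and $\sup_t|\tilde F_P(t)-t|\le\varepsilon$, so $D/\sqrt m$ converges in law to $B$. For fixed $t>0$, $\max_{u\le t}B(u)>0$ almost surely. Also $\sup\Delta=O_P(\log m)$ by (\ref{tail}). Hence (\ref{sandwich}) gives $\P(K(t)=k)\to1$. The reflection $p\mapsto1-p$ gives the backward case.
\end{proof}

Heavy filtering thus produces a cluster of small $p$-values even under the global null hypothesis.

\subsection{Purity as $m\to\infty$}

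\begin{theorem}[Purity of the forward filter]\label{purity}
Consider a tight cluster at $\theta$, and let $\Pi$ be the purity of the forward filter.
\begin{enumerate}
\item[(a)] If $s/\sqrt{m\theta}\to\infty$ and $\xi=\varepsilon$, then $\Pi\to1$.
\item[(b)] If $\theta\in(0,1)$ is fixed, $s/\sqrt m\to\tau\in(0,\infty)$ and $\xi=\varepsilon$, then
$$\Pi\longrightarrow\frac1\tau\,\E\Big(\tau+\min(B(\theta),0)-\max_{t\le\theta}B(t)\Big)_+>0 .$$
\item[(c)] If $\theta\in(0,1)$ is fixed, $s/\sqrt m\to0$ and $\xi s\to\lambda\in(0,\infty)$, then
$$\frac{\Pi}{m\varepsilon^2}\longrightarrow\frac{2\lambda-1+e^{-2\lambda}}{2\lambda^2}\,.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V$ be the number of surviving alternatives, so that $\Pi=\E V/k$. The ratio $V/s$ is bounded in $L^2$, so it suffices to find its limit in law. Put $M=\max_{u\le\theta}D(u)$. In each case we will check that
\begin{equation}\label{before}
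K(\theta)=\min(k,M)+o_P(s).
\end{equation}

Assume (\ref{before}) for the moment. The interval $I=[\theta,\theta']$ contains $s+o_P(s)$ of the $p$-values and $o(s)$ centers. Hence both $D(\theta')$ and $\max_ID$ equal $D(\theta)+s+o_P(s)$. Moreover, $\Delta(\theta')=O_P(1)$ by (\ref{tail}). Together with $K(\theta')\ge K(\theta)$, the record formula gives
$$K(\theta')=\min\big(k,\max(M,D(\theta)+s)\big)+o_P(s).$$
There are $o_P(s)$ nulls in $I$ and $o_P(s)$ alternatives outside it, so $V=K(\theta')-K(\theta)+o_P(s)$. It follows that
\begin{equation}\label{V}
V=\big(\min(k,D(\theta)+s)-M\big)_++o_P(s).
\end{equation}

Let $G_0(t)$ be the number of nulls in $[0,t]$ minus $(1-\varepsilon)mt$. This process has the law of $G((1-\varepsilon)t)$. Uniformly in $t\le\theta$,
\begin{equation}\label{drift}
D(t)=G_0(t)+(k-s)\,t+o_P(s).
\end{equation}

(a) Here $|k-s|\le1$, and (E2) gives $\max_{t\le\theta}|D(t)|=o_P(s)$. Since $0\le K(\theta)\le M$, relation (\ref{before}) holds. By (\ref{V}), $V/s\to1$.

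(b) Relation (\ref{before}) holds because $\sup\Delta=O_P(\log m)=o_P(s)$. The limit follows from (\ref{V}), (\ref{drift}) and (E1). It is positive because $\P(\max|B|<\tau/3)>0$.

(c) Look backwards from $\theta$ on the scale $s^2/m$. By (\ref{drift}), uniformly in $0\le y\le\theta m/s^2$,
$$\frac{D(\theta-ys^2/m)-D(\theta)}{s}=W_m(y)-\lambda_my+o_P(1),$$
where $W_m(y)=\{G_0(\theta-ys^2/m)-G_0(\theta)\}/s$ and $\lambda_m=(k-s)s/m\to\lambda$. By (E3), $W_m$ converges in law to a Brownian motion. Applying (E2) on the blocks $[2^iT,2^{i+1}T]$ gives, for large $T$,
$$\P\Big(\sup_{y\ge T}\{W_m(y)-\lambda_my\}\ge-1\Big)\le\sum_{i\ge0}\frac{C_0\,2^{i+1}T}{(\lambda_m2^iT-1)^2}=O(1/T).$$

The maximum $M$ is therefore attained within $O_P(s^2/m)$ of $\theta$. At such a point $\Delta=O_P(\log s)$ by (\ref{tail}), which proves (\ref{before}). The same estimate shows that $(M-D(\theta))/s$ converges in law to $Z=\sup_{y\ge0}\{W(y)-\lambda y\}$, which is exponential with rate $2\lambda$.

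Since $k\sim\lambda m/s$ is of larger order than $\sqrt m$, we have $D(\theta)+s=k\theta+o_P(k)$. This is less than $k$ with probability tending to one. By (\ref{V}), $V/s$ converges in law to $(1-Z)_+$, whose mean is $(2\lambda-1+e^{-2\lambda})/(2\lambda)$. Multiplying by $s/k\sim m\varepsilon^2/\lambda$ completes the proof.
\end{proof}

\begin{corollary}[Optimal order]\label{order}
In the setting of Theorem \ref{unknown}, let $\varepsilon\to0$ and $v=o(\varepsilon)$. Then
$$\sup_{\mathcal T}\int_0^{1-v}\Pi_\theta(\mathcal T)\,d\theta\ \asymp\ \min\left(1,\ \varepsilon+m\varepsilon^2\right),$$
and the forward filter attains this order for a suitable $\xi$. If $s\to\infty$ and $s=o(\sqrt m)$, the ratio of the left side to $m\varepsilon^2$ lies between $1-o(1)$ and $82$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{unknown}. For the lower bound we pass to subsequences. If $s$ is bounded, the choice $\xi=1$ has purity $\varepsilon$. Otherwise we may assume that $s\to\infty$ and that $s/\sqrt m$ converges in $[0,\infty]$. We then apply Theorem \ref{purity} at each fixed $\theta$ and use Fatou's lemma. The limit in part (c) tends to one as $\lambda\to0$, which gives the last claim.
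\end{proof}

\begin{remark}
If no alternative were deleted, the enrichment factor $\Pi/\varepsilon$ would be about $1/\xi$. For $1\ll s\ll\sqrt m$, Theorem \ref{purity}(c) shows that this order is still achieved at $\xi\asymp1/s$. By Theorem \ref{unknown}, no smaller $\xi$ and no rearrangement of the centers improves the average enrichment by more than a constant factor.
\end{remark}

\subsection{The boundary for the Cauchy mixture}

\begin{theorem}[Cauchy boundary]\label{boundary}
Consider model (\ref{cauchy}) with $\varepsilon=m^{-\gamma}$ and $\mu=m^r$, where $0<\gamma<1$ and $r>0$. Put $r^*=\max(\gamma/2,\,2\gamma-1)$.
\begin{enumerate}
\item[(a)] If $r>r^*$, the forward filter with $\xi=\varepsilon$ has purity tending to one.
\item[(b)] If $r<r^*$, then $\sup_{\mathcal T}\Pi(\mathcal T)\to0$.
\item[(c)] If $r=r^*$ and $\gamma>2/3$, then $\sup_{\mathcal T}\Pi(\mathcal T)\to2\Phi(\sqrt\pi/2)-1\approx0.62$.
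\item[(d)] If $\gamma>1/2$, the purity of the backward filter tends to zero for every $r$ and every sequence $\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inequality $x^2\le2(x-\mu)^2+2\mu^2$ gives
\begin{equation}\label{envelope}
f_P\le2+\frac{2\mu^2}{1+(x-\mu)^2}\,.
\end{equation}
If $r<\gamma/2$, then $\sup\varepsilon f_P\to0$, and (b) follows from (\ref{posterior}).

Suppose that $r\ge\gamma/2$. Let $T=\mu\sqrt\varepsilon\,\log m$, so that $T\to\infty$ and $T=o(\mu)$. Let $I=[\theta,\theta']$ consist of the $p$-values of the statistics in $[\mu-T,\mu+T]$. Then
$$\theta\sim\frac1{\pi\mu},\qquad |I|\sim\frac{2\sqrt\varepsilon\,\log m}{\pi\mu},\qquad F_P(I)=\frac2\pi\arctan T\to1 .$$
By (\ref{envelope}), $\varepsilon f_P\le2\varepsilon+2/\log^2m$ outside $I$. Also $\tilde F_P(I)=O(\varepsilon\log m)$ and $(1-\varepsilon)\theta\le\tilde F_P(\theta)\to0$. Hence (\ref{posterior}) and (\ref{pinsker}) give
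$$\sup_{\mathcal T}\Pi(\mathcal T)\le O\big(\varepsilon\sqrt{m\mu}\,\log m\big)+o(1).$$
This tends to zero when $r<2\gamma-1$, which completes (b).

If $r>\gamma/2$, then $|I|=o(\varepsilon)$ and the cluster is tight, with
$$\frac{s}{\sqrt{m\theta}}\sim\sqrt\pi\;m^{(r+1-2\gamma)/2}.$$
Part (a) now follows from Theorem \ref{purity}(a). In part (c) we have $m\theta\asymp m^{2-2\gamma}\to\infty$, and Corollary \ref{known} applies with $\tau=\sqrt\pi$.

For (d), choose $k_0$ with $s\ll k_0\ll\sqrt m$. If $k\ge k_0$, the purity is at most $s/k_0\to0$. If $k<k_0$, Corollary \ref{pile} shows that all survivors exceed $1/2$ with probability tending to one. There $f_P\le1$, so (\ref{posterior}) gives $\Pi\le\varepsilon+o(1)$.
\end{proof}

\begin{remark}
In part (a) there are $k\sim s$ survivors, so the filter also retains almost all the alternatives. For $\gamma>1/2$ and $r>r^*$, reversing the order of the same centers thus changes the output from almost all of the alternatives to almost none. The choice $\xi=\varepsilon$ presumes that $\varepsilon$ is known, whereas part (b) holds even when both $\varepsilon$ and $\mu$ are known.
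\end{remark}

\section{Discussion}

\subsection{Matching, queues and monotone functions}

\subsubsection*{Greedy matching}

A filter is the greedy algorithm for online matching on the line, with the $p$-values as servers and the centers as requests. \cite{AALS} and \cite{BFP} analyze its total matching distance for random inputs. We are instead concerned with the servers that stay free, and we optimize over the requests. Comparing two runs whose sets of free servers differ in one element, as in the second part of Proposition \ref{mono}, is a standard device of that literature; see \cite{GL} and \cite{BFP}.

\subsubsection*{Queues and parking}

If each center searched only to its right, the running maximum in (\ref{sandwich}) would be the classical solution of the queueing recursion of \cite{L}. Brownian limits for the corresponding parking problem were obtained by \cite{CL}. Proposition \ref{record} adds the comparison with the two-sided rule that the fixed-length filter actually uses.

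\subsubsection*{Monotone functions}

Theorem \ref{trim} is related to the fact that majority has the largest total influence, of order $\sqrt m$, among monotone Boolean functions \citep[Chapter 2]{OD}. An argument of that kind treats one location at a time and gives the order $s/\sqrt m$. The order $s^2/m$ in Theorem \ref{unknown} comes from the cancellation between locations in Proposition \ref{widen} and the induction over scales in Proposition \ref{weak}. These two propositions apply to every monotone estimator of the location of a cluster.

\subsection{Threshold and scan procedures}

Rejection regions away from the origin were proposed by \cite{Chi} and by \cite{CYA}. For testing the global null in power-law mixtures, \cite{AY} showed that higher criticism misses the detection boundary and that a scan over intervals attains it. The obstacle for a threshold statistic is the fluctuation of the number of null $p$-values below the cluster, which has order $\sqrt{m\theta}$. The same comparison produces our line $r=2\gamma-1$. A filter acts locally and might be expected to behave like a scan, but Theorem \ref{trim} shows that it faces this obstacle however its centers are arranged.

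For $\gamma>2/3$ there is consequently a range $\gamma/2<r<2\gamma-1$ in which an interval separates the alternatives from the nulls and no filter does. For $\gamma>4/5$ this range includes shifts that satisfy the retention condition $r>1-\gamma/2$ of \cite{JM}.

Our bounds rely on each center deleting its nearest $p$-value, however far away it is. They do not cover the random filter of \cite{JM}, which skips empty bins. Indeed, suppose that we delete up to $\lceil\log m\rceil$ values from each bin of length $1/m$. With probability tending to one no bin holds more than $\log m$ nulls, so this rule isolates a cluster of width at most $1/m$ as soon as $s/\log m\to\infty$.

\subsection*{Conclusions}

Deleting the $p$-values nearest to preassigned centers is a monotone operation, and this limits the purity of its output. For a known interval, trimming is exactly optimal. For a narrow cluster at a uniformly distributed location, the best purity has order $\min(1,\varepsilon+m\varepsilon^2)$, so at least of the order of $\sqrt m$ alternatives are needed for a non-vanishing share of the survivors. The forward fixed-length filter attains this order as well as the Cauchy boundary. We have not determined the best constant in Corollary \ref{order}, nor whether another ordering of the centers improves on the constant one reached by the forward filter.

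\begin{thebibliography}{99}

\bibitem[Akbarpour et al.(2022)]{AALS}
Akbarpour, M., Alimohammadi, Y., Li, S. and Saberi, A. (2022). The value of excess supply in spatial matching markets. \emph{Proceedings of the 23rd ACM Conference on Economics and Computation}.

\bibitem[Arias-Castro and Ying(2019)]{AY}
Arias-Castro, E. and Ying, A. (2019). Detection of sparse mixtures: higher criticism and scan statistic. \emph{Electronic Journal of Statistics} 13, 208--230.

\bibitem[Balkanski et al.(2023)]{BFP}
Balkanski, E., Faenza, Y. and P\'erivier, N. (2023). The power of greedy for online minimum cost matching on the line. \emph{Proceedings of the 24th ACM Conference on Economics and Computation}.

\bibitem[Chassaing and Louchard(2002)]{CL}
Chassaing, P. and Louchard, G. (2002). Phase transition for parking blocks, Brownian excursion and coalescence. \emph{Random Structures \& Algorithms} 21, 76--119.

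\bibitem[Chen et al.(2018)]{CYA}
Chen, S., Ying, A. and Arias-Castro, E. (2018). A scan procedure for multiple testing. arXiv:1808.00631.

\bibitem[Chi(2007)]{Chi}
Chi, Z. (2007). On the performance of FDR control: constraints and a partial solution. \emph{The Annals of Statistics} 35, 1409--1431.

\bibitem[Gupta and Lewi(2012)]{GL}
Gupta, A. and Lewi, K. (2012). The online metric matching problem for doubling metrics. \emph{Proceedings of ICALP 2012}.

\bibitem[Jiang and Morgenthaler(2024)]{JM}
Jiang, Z. and Morgenthaler, S. (2024). Multiple testing using uniform filtering of ordered $p$-values. arXiv:2402.03192.

\bibitem[Lindley(1952)]{L}
Lindley, D. V. (1952). The theory of queues with a single server. \emph{Proceedings of the Cambridge Philosophical Society} 48, 277--289.

\bibitem[O'Donnell(2014)]{OD}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

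\bibitem[Shorack and Wellner(1986)]{SW}
Shorack, G. R. and Wellner, J. A. (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.

\end{thebibliography}
\end{document}
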